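# Maximum Likelihood Degree Bounds Circuit Size for Log-Linear Models with Boolean Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider log-linear models with Boolean features, defined over the worlds of an arbitrary propositional theory. The maximum likelihood degree of such a model is the degree of the algebraic equations that must be solved to learn it. We prove that a model with $d$ free parameters and degree $D$ has a deterministic and decomposable circuit with $O(d^2D)$ binary decisions. Hence, a model of polynomial degree is contained in a polynomially larger model that is learned by counting, as PSDDs are. When the features include the domain variables, this yields a characterization: distributions have polynomial-size deterministic and decomposable circuits precisely when they belong to models with polynomially many Boolean features and polynomial degree. The theorem asserts existence and does not supply an efficient compiler. Its circuits need not respect a vtree, and we show that this is unavoidable.

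## Introduction

Two fields have developed separate measures of the difficulty of a discrete probabilistic model. Knowledge compilation measures the size of a circuit on which reasoning is efficient (Darwiche and Marquis 2002). Algebraic statistics counts the complex solutions of the likelihood equations, a number called the *maximum likelihood degree* (Catanese et al. 2006). Degree one means that the estimates are rational functions of the data.

The Probabilistic Sentential Decision Diagram (PSDD) of Kisa, Van den Broeck, Choi, and Darwiche (2014) does well on both measures. It enforces a logical constraint, supports linear-time inference, and has closed-form estimates. Its price is that the constraint must first be compiled. Its authors observe that the obvious alternative, conditioning a graphical model on the constraint, gives up closed-form learning.

This paper asks whether the price can be avoided. Could well-chosen features keep the likelihood equations simple, if not rational, under a constraint that has no small circuit? For log-linear models with Boolean features, we show that the answer is no. Apart from a factor polynomial in the number of features, circuit size is at most linear in the degree. Nothing is assumed about the constraint, the arity of the features, or the graph they induce.

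We begin with an example, and then define the models and circuits and state the theorem. Its consequences for reasoning and learning come next, followed by its limits and related work. All proofs are in the appendix.

## Motivation

Consider the enrollment constraint of Kisa et al. (2014):
$$(P\vee L)\wedge(A\Rightarrow P)\wedge(K\Rightarrow A\vee L).$$
Give each course a weight, and condition the resulting product distribution on the constraint. The normalizing constant has one monomial for each of the nine legal worlds:
$$f=p\,\bigl(1+a(1+k)\bigr)+l\,(1+k)\bigl(1+p(1+a)\bigr). \tag{1}$$
This model has four parameters and degree two, so learning it requires solving a quadratic equation. On the other hand, expression (1) uses only five additions if $1+k$ is computed once. Giving each addition its own parameter yields a slightly larger model that is learned by counting.

In this example the short expression was visible from the start. In general $f$ has exponentially many monomials, and we will assume only that its likelihood equations have few solutions. We show that this alone forces a short expression to exist.

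## The Syntax and Semantics of Models and Circuits

**Definition 1 (Model)** *A Boolean log-linear model consists of a satisfiable theory $\alpha$, a fixed weight $w(\omega)>0$ for each world $\omega\models\alpha$, and sentences $F_1,\dots,F_n$, called features, which include the domain variables. Its distributions are*
$$\Pr\nolimits_x(\omega)=\frac{w(\omega)\prod_j x_j^{F_j(\omega)}}{f(x)},\qquad f(x)=\sum_{\omega\models\alpha}w(\omega)\prod_j x_j^{F_j(\omega)},$$
*for $x\in\mathbb R_{>0}^n$.*

This covers Markov networks with untied table parameters, conditioned on arbitrary constraints.

The *dimension* $d$ is the affine dimension of the set of feature vectors. It is the number of free parameters. The *degree* $D$ is the number of complex solutions of the likelihood equations for generic complete data, where solutions inducing the same vector $\Pr_x$ are identified.

**Definition 2 (Decision Circuit)** *A decision circuit has variables and positive constants at its leaves. Its internal nodes are products, whose children share no variable, and binary sums, whose children share no monomial. The sums are called decisions.*

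These conditions are decomposability and determinism. A monomial stands for the assignment in which exactly its variables are true. Each monomial of the output has a unique *derivation*, which selects one branch at every decision it reaches.

By merging nested products, a circuit with $\sigma$ decisions and $n$ variables can be given size $O(n(\sigma+1))$. Supplying negative literals for omitted variables turns it into a smooth, weighted d-DNNF within the same bound.

**Theorem 1 (Compilation)** *For every Boolean log-linear model of dimension $d$ and degree $D$, the polynomial $f$ has a decision circuit with at most*
$$\sigma(d,D)=d+(D-1)\,\frac{d^2+5d+2}{2}$$
*decisions.*

The proof compiles several polynomials simultaneously, so that they can share subcircuits. After a bounded amount of factoring, one of two steps is always available. The first spends one decision, lowers the dimension, and preserves the degree. The second produces two problems whose degrees *sum* to at most $D$. The recursion therefore has at most $D$ leaves.

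## Reasoning and Learning

Marginals and most probable explanations can be computed in time linear in a smooth d-DNNF. Theorem 1 thus provides one circuit that answers these queries in $O(nd^2D)$ arithmetic operations, for all parameter values. It also provides a model that is easier to learn.

**Corollary 1 (Closed Form)** *Every Boolean log-linear model of dimension $d$ and degree $D$ is contained in a Boolean log-linear model, over the same worlds, with degree one and dimension at most $\sigma(d,D)$.*

The larger model has one parameter for each decision. Its estimate is the number of examples taking the first branch, divided by the number reaching the decision. This is the PSDD estimate.

**Corollary 2 (Characterization)** *For a family of distributions over Boolean variables, the following are equivalent.*

1. *They have polynomial-size smooth, deterministic and decomposable circuits.*
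2. *They belong to Boolean log-linear models with polynomially many features and degree one.*
3. *They belong to Boolean log-linear models with polynomially many features and polynomial degree.*

Circuit lower bounds now become unconditional lower bounds on the degree, valid for every choice of features and weights.

**Corollary 3 (Rankings)** *Let $\alpha$ state that $k^2$ variables form a permutation matrix. Every Boolean log-linear model over $\alpha$ has $d^2D\ge 2^{\Omega(k)}$.*

One ingredient of PSDDs is not forced by low degree.

**Proposition 1 (Vtrees)** *There are Boolean log-linear models of degree one, whose only features are their $n$ variables, and whose theories require SDDs of size $2^{\Omega(n)}$ for every vtree.*

## Related Work

On the circuit side, closed-form estimates were given for PSDDs by Kisa et al. (2014) and for selective sum-product networks by Peharz, Gens, and Domingos (2014). The implication from (1) to (2) in Corollary 2 is essentially theirs. Our contribution is the reverse direction, for every degree.

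On the statistical side, structural results have centered on degree one. Undirected graphical models of degree one are the decomposable ones (Geiger, Meek, and Sturmfels 2006). Classifications are also known in dimension two (Graf von Bothmer, Ranestad, and Sottile 2010) and for two-way tables with structural zeros (Coons and Sullivant 2021). Huh (2014) and Duarte, Marigliano, and Sturmfels (2021) describe the form of rational estimators. Further families are studied by Davies et al. (2021) and Duarte et al. (2026). We know of no published bound on circuit size in terms of the degree.

Our proof uses Huh's (2013) identification of the degree with an Euler characteristic, and the theory of perverse sheaves on tori due to Gabber and Loeser (1996). Améndola, Oldekop, and Wiesmann (2025) show that restriction to one face cannot increase the degree, whereas we need to bound the sum over two faces. Lemma 1 uses a mutation in the sense of Akhtar et al. (2012). Our two compilation steps parallel series-parallel reduction and deletion-contraction for the beta invariant of a matroid (Crapo 1967; Brylawski 1971).

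## Conclusion

For Boolean log-linear models, polynomial degree implies polynomial-size deterministic and decomposable circuits. Three questions remain. We do not know whether the circuit can be found efficiently, or whether $d+D-1$ decisions always suffice. We also do not know whether estimates expressible by radicals, which can have exponential degree, force small circuits.

## Appendix: Proofs

### Geometric Tools

For a complex variety $Y$ of pure dimension, let $e(Y)=(-1)^{\dim Y}\chi(Y)$. The Euler characteristic $\chi$ is additive, and it is multiplicative in products and finite covering spaces. It vanishes when $\mathbb C^*$ acts without fixed points. We use three further facts.

**(G1)** Let $U$ be the complement, in a torus, of the zeros of Laurent polynomials $g_i$. For generic $(m,\mu)$, the function $\sum_i m_i\log g_i-\mu\cdot\log x$ has exactly $e(U)$ critical points on $U$ (Huh 2013).

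The critical equations define a map $(m,x)\mapsto(m,\mu)$ between smooth irreducible varieties of equal dimension. So generic critical points are nondegenerate and avoid any prescribed proper subvariety of $(m,x)$-space. For arbitrary $(m,\mu)$, at most $e(U)$ critical points are nondegenerate. If the $g_i$ have positive coefficients and their product has a full-dimensional Newton polytope, then $e(U)\ge1$, since the logarithmic Hessian is positive definite at positive $(m,x)$.

**(G2)** A perverse sheaf on a torus has nonnegative Euler characteristic. A simple one with Euler characteristic zero is, up to a shift and a rank-one twist, pulled back from the quotient by a positive-dimensional subtorus (Gabber and Loeser 1996; for complex coefficients, Franecki and Kapranov 2000 and Liu, Maxim, and Wang 2021).

**(G3)** Call a map on $Y$ *semismall* if, for each $j\ge1$, its fiber components of dimension at least $j$ lie in a subset of codimension at least $j$. Suppose $Y$ is affine, is smooth or a hypersurface in a smooth variety, and has a semismall map $\pi$ to a torus. Then $R\pi_!\mathbb C_Y[\dim Y]$ is perverse, so $e(Y)\ge0$ by (G2). Indeed, $\mathbb C_Y[\dim Y]$ is perverse, Artin vanishing gives one perversity condition for its image, and the fiber dimensions give the other (Dimca 2004, Chapter 5).

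### Systems and Splits

A *system* is a vector $g=(g_1,\dots,g_\ell)$ of nonzero polynomials with positive coefficients and degree at most one in each variable. Factors of such a polynomial use disjoint variables, and can be scaled to have positive coefficients. A vector is *coprime* if every common factor of its entries is a monomial.

Let $\Lambda(g)$ be the lattice generated by differences of exponents within each entry, and let $T(g)=\operatorname{Hom}(\Lambda(g),\mathbb C^*)$. Each entry, divided by one of its monomials, is a function on $T(g)$. Let $U(g)$ be the set where none vanishes, and define
$$\dim g=\operatorname{rank}\Lambda(g),\qquad D(g)=e(U(g)).$$
By (G1), $D(g)\ge1$, and the system $(f)$ has the dimension and degree of the model.

**(M)** Passing to a finite-index superlattice does not decrease $e(U)$, and neither does deleting a hypersurface $H$ from $U$. The first multiplies $e(U)$ by the index. The second adds $e(H)$, which is nonnegative by (G3).

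A *grading* gives each term $x^v$ of $g_i$ the *level* $\langle\eta,v\rangle+\kappa_i$, with $\eta$ and $\kappa_i$ rational. It is *Boolean* if all levels are $0$ or $1$. Its *layer* $L$ is then the vector of terms at level $1$. The layer of a variable $z$ is that of the grading $\deg_z$.

A *split* is a Boolean grading such that $L\neq0$ and every entry of $g-L$ is nonzero. It defines two systems of smaller dimension:
$$g^-=g-L,\qquad g_i^+=\begin{cases}L_i& L_i\ne0,\\ g_i& L_i=0.\end{cases}$$
Exchanging levels $0$ and $1$ in the entries with $L_i\ne0$ gives the *reverse* split, which exchanges $g^-$ and $g^+$. If $\dim g\ge1$, a split exists: take a variable that distinguishes two terms of an entry, and shift the levels of the entries it divides.

- A split is *additive* if $D(g^-)+D(g^+)\le D(g)$.
- A split is a *facet split* if $\dim g^-=\dim g-1$.
- Two Boolean gradings are *twins* if their layers are nonzero, share no term, and are proportional over the field of rational functions.

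**(F)** For a facet split, every grading that vanishes on $g^-$ is a multiple of the split. This holds because $\Lambda(g^-)$ has corank one and $g^-$ contains a term of every entry.

### Two Steps That Preserve the Degree

**Lemma 1 (Extraction)** *Suppose a Boolean grading of $g$ has layer $b\tau$, for a polynomial vector $b\ne0$ and a polynomial $\tau$. Write $g=a+b\tau$, and let $z$ be a new variable. The system $(a+zb,\ \tau)$ has the same dimension and degree as $g$.*

**Proof** The polynomial $\tau$ is homogeneous for the grading. Let $x^v$ be one of its monomials, and put $q=\tau/x^v$. Replace $z$ by $zx^v$, which is a monomial change of coordinates. The exponent of $z$ is now determined by the level, so setting $z=1$ is an isomorphism on exponent lattices. We may therefore work with $(a+x^vb,\tau)$, whose lattice is $\Lambda(g)$.

The grading defines a $\mathbb C^*$-action on $T(g)$ that preserves $q$. Acting on $x$ by $q(x)$ is an automorphism of $\{q\ne0\}$. It transforms $a+x^vb$ into $g$, up to a unit in each entry. Hence the new variety is isomorphic to $U(g)\setminus\{q=0\}$.

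The deleted set is $\{q=0,\ a_i\neq0\text{ for all }i\}$. If some $a_i$ is the zero polynomial, it is empty. Otherwise the action is nontrivial, and preserves this set without fixed points. In both cases its Euler characteristic is zero. □

**Lemma 2 (Twins)** *Suppose $g$ has twins. Then $g=c+b(\tau_1+\tau_2)$, where the $b\tau_j$ are their layers. The system $(c+zb,\tau_1,\tau_2)$ has dimension $\dim g-1$ and degree $D(g)$.*

**Proof** Divide either layer by the gcd of its entries to obtain $b$. Extract $\tau_1$ and then $\tau_2$, with new variables $z_1,z_2$. The second grading survives the first extraction if $z_1$ is given the weight of $\tau_1$. Now extract $z_1+z_2$, using $\deg_{z_1}+\deg_{z_2}$. The result is $(c+zb,\tau_1,\tau_2,z_1+z_2)$. Its last entry has its own variables and contributes a direct factor $\mathbb C^*\setminus\{-1\}$, which has dimension one and $e=1$. □

For example, two applications reduce (1) to the complement of the curve $1+a(1+k)=0$ in $(\mathbb C^*\setminus\{-1\})^2$. The curve has Euler characteristic $-1$, so $D=2$.

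### Finding Additive Splits

Fix a split, and let $K=\{i:L_i\neq0\}$. Choose coordinates $(t,s,y)$ on $T(g)$ as follows. The tuple $y$ is a basis for the saturation of $\Lambda(g^+)$ in $\Lambda(g)$. The tuple $(s,y)$ is a basis for the kernel of the grading, and $t$ has weight one. After dividing entries by monomials,
$$g_i=a_i(s,y)+tL_i(y)\quad(i\in K),\qquad g_i=g_i(y)\quad(i\notin K). \tag{2}$$
Write $(a_i)_{i\in K}=\sum_v s^v a^{(v)}(y)$.

**(A)** Each rational affine function $u$ defines a grading, with level $u(v)$ on the terms of $s^va^{(v)}$ and level $0$ on $g^+$. If $u\neq0$, this grading is nonzero on $\Lambda(g)$, and hence on some term.

**Lemma 3 (Facet Splits)** *Let $g$ have no twins. Write the layer of a facet split as $b\tau$, where $b$ is coprime and no variable divides $\tau$. If the split is not additive, then*
$$g=b(\tau+\rho)+c, \tag{3}$$
*where $\rho$ is a nonzero Laurent polynomial, and $b\tau+c$ is exactly the level-zero part of some grading.*

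**Proof** Use coordinates (2), in which $b$ and $\tau$ depend only on $y$. Define
$$X=\{(t,s,y):\ t\in\mathbb C,\ \tau\ne0,\ g_i\ne0\ (i\notin K),\ a_i+tb_i\ne0\ (i\in K)\}.$$
Its part with $t\ne0$ has $e=D(g)$, by Lemma 1. Its part with $t=0$ has $e\ge D(g^-)$, by (M). So the split is additive if $e(X)\ge D(g^+)$.

Let $E$ be the set of $v$ for which $a^{(v)}$ is not a multiple of $b$. For $v\notin E$, coprimality gives $a^{(v)}=\rho_vb$ with $\rho_v$ a Laurent polynomial. If $E$ were empty, the split and its reverse would be twins. If a nonzero affine function $u$ vanishes on $E$, then (A) gives (3), with $\rho$ collecting the terms $s^v\rho_v$ having $u(v)\neq0$.

It remains to prove $e(X)\ge D(g^+)$ when $E$ affinely spans the exponent space of $s$. Translating $t$ by $\sum_{v\notin E}s^v\rho_v$ removes all $a^{(v)}$ with $v\notin E$. Call the resulting variety $X(E)$.

Suppose $s$ is nonempty, and let $E'$ consist of the points of $E$ on a facet of its convex hull. Change the coordinates $s$, and rescale $t$ and the equations by a monomial, so that $v_1\ge0$ on $E$ with equality exactly on $E'$. Allowing $s_1=0$ gives a smooth affine variety
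$$Y=X(E)\sqcup X(E').$$
Map $Y$ to a torus by $(s_2,s_3,\dots,y,(a_i+tb_i)_{i\in K})$. Each fiber lies in a $(t,s_1)$-plane. The generic fiber is finite, since some $v\in E$ has $v_1>0$, so that $a$ is nonconstant in $s_1$ modulo $b$. A two-dimensional fiber requires $b(y)=0$, which has codimension at least two by coprimality. The map is therefore semismall, and (G3) gives $e(X(E))\ge e(X(E'))$.

Repeat until $s$ is empty. A single vector $a(y)$ remains, and it is not a multiple of $b$. Now let $t$ range over $\mathbb P^1$, imposing $t_0a_i+t_1b_i\ne0$ for $i\in K$. This variety is smooth. It is affine, being the complement of a relatively ample divisor over an affine base. The coordinates $y$ and the ratios of these linear forms map it to a torus. The map is generically finite with fibers of dimension at most one, so (G3) applies again.

The added divisor $t_0=0$ is the complement of the zeros of $g^+$ in the $y$-torus. By (M) it has $e\ge D(g^+)$. Hence $e(X)\ge D(g^+)$. □

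A system need not have a facet split. To handle that case, we first prove a lemma about Laurent polynomials. A *face polynomial* is the sum of the terms on a face of the Newton polytope, the whole polytope included.

**Lemma 4 (Width)** *Let $R$ be a Laurent polynomial on a positive-dimensional torus $T$, with positive coefficients and full-dimensional Newton polytope $Q$. Suppose all its face polynomials are squarefree, and $e(T\setminus\{R=0\})=1$. Then $Q$ has lattice width one over each facet.*

**Proof** Write $T=\mathbb C^*\times T'$ and $R=\sum_{j=0}^wR_jt^j$, where $R_0$ is the facet polynomial and $R_w\ne0$. Suppose $w\ge2$. Let $X=(\mathbb C\times T')\setminus\{R=0\}$. By (G1),
$$e(X)=1-e(T'\setminus\{R_0=0\})\le0.$$
The map $\pi=(x',R):X\to T'\times\mathbb C^*$ is generically finite with fibers of dimension at most one. By (G2) and (G3), every simple constituent of $R\pi_!\mathbb C_X[\dim X]$ has Euler characteristic zero.

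Generically, $\pi$ is a $w$-sheeted cover. Its monodromy around $R=\infty$ is a $w$-cycle. For a primitive $w$-th root of unity $\zeta$, the vector $(1,\zeta,\dots,\zeta^{w-1})$ spans an eigenspace of this cycle. It therefore lies in one irreducible summand $V$ of the permutation representation. Its coordinates are distinct, so $V$ is faithful.

By (G2), the singular locus of the constituent extending $V$ is invariant under a one-dimensional subtorus. The critical values $c(x')$ of $t\mapsto R(t,x')$ are generically nonzero, because $R$ is squarefree. Their graphs have nontrivial local monodromy, so by faithfulness they are components of this singular locus. Each graph is thus invariant, and the subtorus acts nontrivially on $T'$. (If $T'$ is a point, this is already a contradiction.) So there are coordinates $x'=(s,y)$, with $s$ a single variable, and a rational $\kappa$, such that $s\partial_sc=\kappa c$ for every critical value.

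If $R-c$ vanishes to order $j$ at a critical point, then $(s\partial_s-\kappa)R=(s\partial_s-\kappa)(R-c)$ vanishes there to order at least $j-1$. Hence $\partial_tR$ divides it in $\mathbb C(x')[t]$:
$$s\partial_sR-\kappa R=(At+B)\,\partial_tR,\qquad A,B\in\mathbb C(x'). \tag{4}$$

Fix a generic $y$, and let $t_1(s),\dots,t_w(s)$ be the distinct roots of $R$. By (4), $st_j'=-At_j-B$. Put $\delta=t_2-t_1$. Then $s\delta'=-A\delta$, and $t_j=t_1+\gamma_j\delta$ for constants $\gamma_j$. The leading coefficient of (4) gives $sR_w'=(\kappa+wA)R_w$. So $R_w\delta^w=Cs^\kappa$ for a constant $C$, and
$$R_0/s^\kappa=\pm C\prod_j(t_1/\delta+\gamma_j).$$

The facet is full-dimensional in the exponent space of $T'$, so $R_0$ contains two powers of $s$. The left side is therefore unbounded as $s\to0$ or as $s\to\infty$. At that end $t_1/\delta\to\infty$, so all $w$ roots have the same leading Puiseux term. The corresponding edge of the Newton polygon in $(t,s)$ has a polynomial with a nonzero root of multiplicity $w$. As $y$ is generic, a face polynomial of $R$ is not squarefree, a contradiction. □

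**Lemma 5 (Halving)** *If $g$ has no facet split, then every split of $g$ is additive.*

**Proof** By reversal, it suffices to show $D(g)\ge2D(g^+)$. Use coordinates (2). The tuple $s$ is nonempty, since the reverse split is not a facet split. Consider
$$R(s)=\sum_{i\in K}m_i\,a_i(s,y)/L_i(y).$$
For generic $(m,y)$, its Newton polytope $Q$ is the convex hull of the $v$ with $a^{(v)}\ne0$. This polytope is full-dimensional by (A). Let $N$ be the generic value of $e$ for the complement of $R=0$ in the $s$-torus. Positive $(m,y)$ are Zariski dense, so $N\ge1$.

We first show $N\ge2$. Every nonzero partial sum of terms of $a_i$ is squarefree, since it has degree at most one in each original variable. It stays squarefree at generic $y$. By Bertini's theorem, a generic linear combination of such polynomials is squarefree. So every face polynomial of $R$ is squarefree.

If $N=1$, Lemma 4 gives an affine function $u$ that vanishes on a facet of $Q$ and takes only the values $0$ and $1$ on its lattice points. By (A), $u$ defines a split of $g$. Its level-zero part contains $g^+$ and the terms over that facet, so it has dimension $|y|+|s|=\dim g-1$. This is a facet split, contrary to assumption.

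We now show $D(g)\ge N\,D(g^+)$. Let
$$W(y)=\sum_i m_i\log g_i^+(y)-\mu\cdot\log y$$
with generic exponents. Substitute $t=1/(\varepsilon\lambda)$. For suitable exponents of $t$ and $s$, the function in (G1) for $g$ becomes, up to a constant,
$$W(y)+\sum_{i\in K}m_i\log\bigl(1+\varepsilon\lambda a_i/L_i\bigr)-\varepsilon\nu_0\log\lambda-\varepsilon\nu\cdot\log s,$$
where $(\nu_0,\nu)$ may be chosen generically. Divide the critical equations for $\lambda$ and $s$ by $\varepsilon$. At $\varepsilon=0$, the equations are
$$\nabla W(y)=0,\qquad \lambda R=\nu_0,\qquad \lambda s_j\partial_{s_j}R=\nu_j.$$
By (G1) and (M), the first has at least $D(g^+)$ nondegenerate solutions, all at generic $(m,y)$. Over each of them, the others have $N$ nondegenerate solutions. The Jacobian is block triangular, so all these solutions persist for small $\varepsilon\ne0$. They give distinct nondegenerate critical points on $U(g)$, and (G1) completes the proof. □

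### Grafts

It remains to deal with outcome (3). Call a variable $z$ a *graft* of $g$ if
$$g=b(z+\rho)+c, \tag{5}$$
where $b\neq0$, $\rho$ is a nonzero Laurent polynomial, none of $b,\rho,c$ contains $z$, and $bz+c$ is exactly the level-zero part of some grading $\xi$.

**Lemma 6 (Graft Removal)** *If $z$ is a graft of $g$, then $h=g|_{z=0}$ has dimension $\dim g-1$ and degree $D(g)$.*

**Proof** Let $x^v$ be a monomial of $\rho$, and let $t=z/x^v$. Then $T(g)=\mathbb C^*_t\times T(h)$. Allowing $t=0$ gives $X=U(g)\sqcup U(h)$. In the coordinate $Z=t+\rho/x^v$, this variety is defined by $b_ix^vZ+c_i\ne0$ for all $i$. A multiple of $\xi$ therefore acts on it, giving $Z$ the nonzero weight of $t$.

A fixed point would have $Z=0$, so every $c_i$ would be nonzero. An entry of $h$ with $b_i\ne0$ would then have both zero and nonzero levels, and the action on $T(h)$ would have no fixed point. Hence $\chi(X)=0$. □

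**Lemma 7 (New Split)** *Let $g$ have dimension $d\ge1$ and no twins. Let $z_1,\dots,z_r$ be grafts with distinct layers. Then $r<d$. Moreover, $g$ has an additive split, or a facet split whose layer differs from those of the $z_j$.*

**Proof** We use induction on $r$. The case $r=0$ follows from Lemma 5. Otherwise, write (5) for $z=z_r$, and let $h=g|_{z=0}$. If $\dim h=0$, then $c_i=0$ whenever $b_i\ne0$, so $\deg_z$ and its reverse are twins. Hence $\dim h\ge1$.

Extend any Boolean grading of $h$ to $g$ by giving $z$ the least weight of a monomial of $\rho$. The extension is Boolean. If $\rho$ is not homogeneous, all of $bz$ is at level zero. If $\rho$ is homogeneous, each level of $g$ has the form $b'(z+\rho)+c'$, where $b'$ and $c'$ consist of terms of $b$ and $c$.

*First, $h$ has no twins.* Suppose it does, and extend them. If neither extended layer contains $z$, they are twins of $g$. So suppose the first contains $z$. Then $\rho$ is homogeneous for the first grading. The second grading vanishes on a nonzero multiple of $\rho$, so $\rho$ is homogeneous for it too. The extended layers are therefore disjoint and have the form $b^{(j)}(z+\rho)+c^{(j)}$.

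Let $M(Z)$ be a $2\times2$ minor of the two vectors $b^{(j)}Z+c^{(j)}$. We know $M(\rho)=0$. Also, $M$ is $\xi$-homogeneous when $Z$ has the weight of $z$, and no term of $\rho$ has that weight. Acting by $\xi$ thus produces infinitely many roots of $M$. So $M=0$, and $g$ has twins, a contradiction.

*Second, $z_1,\dots,z_{r-1}$ are grafts of $h$ with distinct layers.* Write $g=b'(z_j+\rho')+c'$, with grading $\xi'$. If $b'$ vanished at $z=0$, then (F) would give $z_j$ and $z$ the same layer. If $b'\rho'$ vanished at $z=0$, then (F) applied to $\xi'$ would make $b'\rho'$ the layer of $z$, giving twins. So both survive, and setting $z=0$ exhibits $z_j$ as a graft of $h$.

If two of the layers became equal, (F) would give $\deg_{z_i}=\deg_{z_j}+\deg_z$, after possibly exchanging $i$ and $j$. Then $\deg_z$ would vanish on $g|_{z_i=0}$. By (F) again, $z$ and $z_i$ would have the same layer, a contradiction.

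Induction now applies to $h$. It gives $r-1<d-1$ and a split of $h$, which we extend to $g$. Each of $g^-$ and $g^+$ either equals the corresponding system for $h$, or has $z$ as a graft and reduces to that system at $z=0$. By Lemma 6, $D(g^\pm)=D(h^\pm)$ and $D(g)=D(h)$. So an additive split extends to an additive split.

Suppose instead that induction gave a facet split with a new layer. The extended layer differs from those of $z_1,\dots,z_r$, as one sees by setting $z=0$. If $z$ occurs in $g^-$, Lemma 6 gives $\dim g^-=d-1$, as required. Otherwise $h^-$ has no term of $b\rho$, so $\xi$ vanishes on $h^-$. By (F), a multiple of $\xi$ is then Boolean with layer $b\rho$. It is a twin of $\deg_z$, which is impossible. □

**Lemma 8 (Progress)** *From any system of dimension $d\ge1$, at most $d$ extractions lead to a system that has twins or an additive split.*

**Proof** We maintain a list, initially empty, of grafts whose layers are coprime and distinct. Suppose the current system $g$ has neither twins nor an additive split. Lemma 7 gives a facet split with a new layer, and Lemma 3 puts it in form (3). Extract $\tau$ with a new variable $z'$, obtaining
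$$\tilde g=(a+z'b,\ \tau),\qquad a=b\rho+c.$$
Giving $z'$ the $\x i$-weight of $\tau$, where $\xi$ is the grading in (3), shows that $z'$ is a graft. Its layer is coprime, and we add it to the list. The listed layers remain distinct, since equal layers in $\tilde g$ would give equal layers in $g$. If $\tilde g$ has twins, we stop. Otherwise, we check each earlier variable $z$ on the list.

Its layer remains coprime. Suppose an irreducible non-monomial $p$ divides all entries of $\partial_z\tilde g$. If $\tau$ contains $z$, then $b$ does not. So $p$ divides $\partial_z\tau$ and $\partial_za$, and hence $\partial_zg$. If $\tau$ does not contain $z$, then $p|_{z'=\tau}$ divides $\partial_zg$. It is not a monomial, because this substitution merges no terms. Both cases contradict coprimality in $g$.

It also remains a graft. The system $\tilde g|_{z=0}$ arises from $g|_{z=0}$ by an extraction or, if $b|_{z=0}=0$, by appending an entry. Its dimension is less than $d$, so Lemmas 1 and 6 and (M) show that it has dimension $d-1$ and degree at least $D(\tilde g)$. Hence $\deg_z$ is a facet split that is not additive. As its layer is coprime, Lemma 3 says precisely that $z$ is a graft.

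By Lemma 7, a system without twins admits no such list of length $d$. So the process stops within $d$ extractions. □

### Proofs of the Main Results

**Theorem 1 (Compilation)** *For every Boolean log-linear model of dimension $d$ and degree $D$, the polynomial $f$ has a decision circuit with at most $\sigma(d,D)$ decisions.*

**Proof** Let $\varphi(d)=d(d+5)/2$. We show, by induction on $d$, that a system with $\ell$ entries, dimension $d$ and degree $D$ has a multi-output circuit with at most
$$d+(D-1)(\ell+\varphi(d)) \tag{6}$$
binary sums, in which each monomial of each output has one derivation. Such a circuit is deterministic. It is also decomposable, because there is no cancellation and no output contains a squared variable.

If $d=0$, all entries are monomials. Otherwise, apply Lemma 8, obtaining at most $\ell+d$ entries. An extraction is undone by connecting the output for $\tau$ to the leaves labeled $z$. This adds no sums and preserves unique derivations. It creates no cycle, since the subcircuit for $\tau$ does not contain $z$.

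If there are twins, apply Lemma 2 and induction, and then substitute $\tau_1+\tau_2$ for $z$. The number of sums is at most
$$1+(d-1)+(D-1)\bigl(\ell+d+2+\varphi(d-1)\bigr),$$
which equals (6).

If there is an additive split, compile $g^-$ and $g^+$ separately, and combine them using at most one sum per entry. Both have dimension at most $d-1$, and their degrees sum to at most $D$. The number of sums is at most
$$(\ell+d)+2(d-1)+(D-2)\bigl(\ell+d+\varphi(d-1)\bigr).$$
This is at most (6), since $\varphi(d)\ge2d-2$ and $\varphi(d)\ge d+\varphi(d-1)$. Taking $\ell=1$ proves the theorem. □

**Proof of Corollary 1** Take any decision circuit for $f$, with $\sigma$ decisions. By decomposability, a derivation reaches each decision at most once. For each branch, add the Boolean feature stating that the world's derivation uses it.

The enlarged model consists of the distributions obtained from arbitrary positive branch weights, since leaf weights can be absorbed into these. Normalizing bottom-up replaces the weights at each decision by $(\theta,1-\theta)$. The model therefore has $\sigma$ free parameters, and its likelihood is a product of binomial likelihoods, maximized by ratios of counts.

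The map from the model's torus to its feature expectations thus has a rational right inverse. Both spaces are irreducible and of equal dimension, so the map is birational and the degree is one. □

**Proof of Corollary 2** Given (1), remove zero-weight branches, make the sums binary, and replace negative literals by $1$. The result is a decision circuit, and the preceding proof gives (2). Clearly (2) implies (3).

Given (3), apply Theorem 1 and absorb the parameter values into constants. Set to $1$ the variables of all features other than the domain variables. The domain variables identify each world, so derivations remain unique. Supplying negative literals and normalizing gives (1). □

**Proof of Corollary 3** The preceding proof gives a decision circuit of size $O(k^2d^2D)$ whose monomials are the permutations. We apply the counting argument for monotone circuits (Jerrum and Snir 1982). Make all products binary. The monomials at any node match one fixed set of rows to one fixed set of columns. Every derivation contains a node matching $j$ rows, for some $k/3\le j\le 2k/3$. Such a node serves at most $j!\,(k-j)!$ of the $k!$ permutations. So there are $2^{\Omega(k)}$ nodes. □

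**Proof of Proposition 1** Partition the edges of a cubic bipartite expander into perfect matchings $M_1,M_2,M_3$, and let
$$f=\sum_{j=1}^3z_j\prod_{uv\in M_j}\Bigl(1+y_{uv}(x_u+x_u')(x_v+x_v')\Bigr).$$
Take its monomials as the worlds. With the sums $x_u+x_u'$ shared, this is a decision circuit whose branch indicators are linear combinations of the variables. The model therefore equals its enlargement in the proof of Corollary 1, and has degree one.

Every vtree has a node containing between one and two thirds of the variables $x_u$. By expansion, some $M_j$ has a set $C$ of $\Omega(n)$ edges crossing this partition. For each $J\subseteq C$, consider the world in which $z_j$ is true, $y_{uv},x_u,x_v$ are true for $uv\in J$, and all other variables are false. Take two distinct such worlds and exchange their assignments inside the vtree node. One of the two results is not a world.

Hence any cover of the theory by rectangles across this partition has at least $2^{|C|}$ members. An SDD yields such a cover whose size is bounded by that of the SDD (Pipatsrisawat and Darwiche 2010). □
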